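# The self-concordant Perceptron is an optimal PAC learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The self-concordant Perceptron separates $M$ examples in dimension $N$ by minimizing a quadratic plus a log barrier. We ask how often its separator fails on a new example, when examples are i.i.d. from an arbitrary linearly separable distribution.

With probability $1-\delta$, every separator whose primal barrier objective is within $\Delta$ of the minimum has error
$$O\Big(\frac{N\log(2+\Delta/N)+\log(1/\delta)}{M}\Big).$$
Hence the algorithm, run on normalized examples to the accuracy required by its convergence theorem, attains the optimal PAC rate. The dependence on $\Delta$ is tight for $3\le N\le M$ and $\Delta\le M$.

The upper bound allows any fixed closed convex regularizer, and it contains the optimal bound for the exact SVM as a limit. The same argument shows that a uniformly random separator and the Bayes point are optimal PAC learners.

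## Claim

The setting and the results are as follows.

- **Definition 1:** The rows $A_1,\dots,A_M$ of $A\in\mathbb R^{M\times N}$ are drawn independently from a distribution $\mathcal D$. As usual, a row is an example multiplied by its label. A *separator* is a vector $x$ with $Ax>\mathbf 0$. For any $x$, put
$$E_x=\{a : ax\le 0\},\qquad \operatorname{err}(x)=\mathcal D(E_x).$$
  The distribution is *separable* if some $x$ has error $0$.

- **Lemma 1 (classical [3, 7]):** With probability $1-\delta$, all separators have error $O\big((N\log(2+M/N)+\log(1/\delta))/M\big)$.

  Conversely, let $N\ge2$, $\delta\le 1/100$ and $M\ge N+\log(1/\delta)$. No learner can guarantee, with probability $1-\delta$, an error below a constant times $(N+\log(1/\delta))/M$ on all separable distributions of unit rows. A learner attaining this order is called an *optimal PAC learner*.

- **Remark:** The choice of separator matters, since some separators do pay the logarithm [17]. Bousquet, Hanneke, Moran and Zhivotovskiy [4] proved that the exact SVM does not (see also [10]). Their proof uses stable compression: the SVM is unchanged when rows outside a small set are deleted. The minimizer of a log barrier depends on every row, so that argument does not apply to it. We know of no earlier bound for this minimizer, in terms of $M,N,\delta$ alone, that improves on Lemma 1.

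- **Definition 2:** The self-concordant Perceptron of Chan-Hon-Tong [1] applies damped Newton descent to
$$F(v)=\tfrac12\|A^Tv\|^2-\sum_m\log v_m$$
  and returns $A^Tv$. Let $\Omega=\min\{\|\omega\|^2: A\omega\ge\mathbf 1\}$. For unit rows, [1] derives separation from the condition $F(v)-F^*\le 1/(2M\Omega+2)$.

  For a separator $x$, define the *primal objective* and the *gap* by
$$G(x)=r(x)-\sum_m\log(A_mx),\qquad \Delta(x)=G(x)-\inf G .$$
  Unless stated otherwise, $r(x)=\frac12\|x\|^2$.

- **Lemma 2 (routine duality):** Let $\rho(u)=u-1-\log u$. For every separator $x$ and every $v>\mathbf 0$,
$$\Delta(x)+\big(F(v)-F^*\big)=\tfrac12\|x-A^Tv\|^2+\sum_m\rho(v_mA_mx). \tag{1}$$
  The minimizers of $G$ and $F$ satisfy $x^*=A^Tv^*$ and $v_m^*A_mx^*=1$.

- **Theorem 1:** Fix any distribution $\mathcal D$, any $\delta\in(0,1)$, and any closed proper convex $r:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ that does not depend on the sample. With probability at least $1-\delta$, all separators $x$ of finite gap satisfy
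$$\operatorname{err}(x)\le\frac{48}{M}\Big(25N+4N\log\Big(1+\frac{\Delta(x)}N\Big)+\log\frac1\delta\Big).$$

  In other words, the sample size inside the logarithm of Lemma 1 can be replaced by the optimization gap.

- **Theorem 2:**
  - (a) Let $N\ge3$ and $2^{24}N\le T\le M$. For some separable distribution of unit rows, with probability at least $3/4$ there is a separator with $\Delta(x)\le T$ and $\operatorname{err}(x)\ge\frac{N}{128M}\log\frac TN$.
  - (b) Let $N\ge5$, $M\ge2^{24}N$ and $\eta>0$. For some separable distribution of unit rows, with probability at least $1/2$ there is an $x$ with $Ax\ge\mathbf 1$, $\|x\|^2\le(1+\eta)\Omega$ and $\operatorname{err}(x)\ge\frac{N}{256M}\log\frac MN$.

  So the barrier keeps the optimal rate under a tolerance of order $N$. For the SVM objective, no positive relative tolerance depending only on $M$ and $N$ does so.

- **Theorem 3:** Let $\mathcal D$ be separable. Draw $Y$ uniformly among the unit separators, and let $\bar Y=\mathbb E[Y\mid A]$ be the Bayes point. Then $\mathbb E\operatorname{err}(Y)\le 2N/(M+1)$. Moreover, each of the following holds with probability at least $1-\delta$:
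$$\operatorname{err}(Y)\le\frac{14N+6\log(1/\delta)}M,\qquad \operatorname{err}(\bar Y)\le\frac{66N+33\log(1/\delta)}M .$$

- **Corollary 1 (the algorithm):** Let $A$ have a separator, and let $v>\mathbf 0$.
  - (a) If the rows are unit and $F(v)-F^*\le1/(2M\Omega+2)$, then $\Delta(A^Tv)\le2$.
  - (b) If the Newton decrement of $F$ at $v$ is at most $1/2$, and $v^+$ is the result of a full Newton step, then $\Delta(A^Tv^+)\le1/4$.
  - (c) If $AA^Tv>\mathbf 0$, then $\Delta(A^Tv)\le\sum_m\rho\big(v_m(AA^Tv)_m\big)$.

  By Theorem 1, stopping by rule (a) or (b) gives an optimal PAC learner. Rule (b) needs no knowledge of $\Omega$. We do not claim optimality when the descent stops at its first separating iterate. In that case (c) gives a computable error certificate.

- **Corollary 2 (exact order):** Let $N\ge3$, $\delta\le1/100$, $M\ge N+\log(1/\delta)$ and $T\ge0$. Consider error bounds that hold with probability $1-\delta$ on all of $\{\Delta\le T\}$, for every separable distribution of unit rows. The best one is
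$$\Theta\Big(\frac{N\log(2+\min(T,M)/N)+\log(1/\delta)}M\Big).$$

- **Corollary 3 (central paths):** Fix a closed proper convex $g$ on $\mathbb R^N$ and $\mu>0$. Draw $M$ i.i.d. constraints $A_mz>b_m$. With probability $1-\delta$, every feasible minimizer of $g(z)-\mu\sum_m\log(A_mz-b_m)$ violates a new constraint with probability $O((N+\log(1/\delta))/M)$. The constant does not depend on $g$ or $\mu$.

  Letting $\mu\to0$ recovers the SVM bound of [4], up to constants. The corresponding guarantee for exact optima of random convex programs is due to Campi and Garatti [5].

The point $x^*$ is a form of the analytic center classifier of Trafalis and Malyscheff [16]. The equations $v_m(AA^Tv)_m=1$ are the scaling problem of Khachiyan and Kalantari [14].

For a random separator, Haussler, Kearns and Schapire [11] obtained expected error $O(N/M)$ when the target is itself drawn from the learner's prior. PAC-Bayes bounds [12, 13] allow a fixed target, but depend on the margin or on the volume of the set of separators. Theorem 3 needs none of these.

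Several ideas in the proof are borrowed:

- paying a factor $e^{O(N)}$ for a favorable random subsample [4, 6];
- learning a prior on part of the sample [2];
- comparing a classifier with a symmetric perturbation of it [12];
- applying the VC bound inside a small region [9];
- comparing a mean classifier with a random one through log-concavity [8].

The new steps are Lemmas 4 and 5, which replace stable compression by an inequality between densities. The appendices collect standard facts and a routine approximation argument. Logarithms are natural, $\mathbf 1_m$ is the $m$-th unit vector, and constants are not optimized.

## Proof

We assume that $r$ is finite and strongly convex. Appendix D removes this assumption from Theorem 1.

### Weighted densities

Fix $\beta\in\{0,1\}$. Theorem 1 uses $\beta=1$, and Theorem 3 uses $\beta=0$. Let $\varphi(s)=s^\beta$ for $s>0$ and $\varphi(s)=0$ for $s\le0$. For $w\in\{0,1,2\}^M$, with the convention $0^0=1$, put
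$$f_w(x)=e^{-r(x)}\prod_m\varphi(A_mx)^{w_m},\qquad Z(w)=\int f_w,\qquad \pi_w=\frac{f_w}{Z(w)} .$$
Set $\pi_w=0$ if $Z(w)=0$. The function $\pi_w$ does not depend on the rows of weight $0$.

Until the end of Lemma 5, $A$ is a fixed matrix that has a separator. Then every $\pi_w$ is a log-concave probability density. When $w_m=1$, define
$$\theta_m(w)=\frac{Z(w)^2}{Z(w+\mathbf 1_m)\,Z(w-\mathbf 1_m)} .$$
By Cauchy–Schwarz, $0<\theta_m\le1$. The number $1-\theta_m$ measures the influence of row $m$.

### The total influence is linear in the dimension

**Lemma 3.** Let the real random variable $s$ have a log-concave density. Suppose $p=\mathbb P(s\le0)<1$, and let $\bar s=\mathbb E[s\mid s>0]$. Then, for $0\le t\le1$,
$$\mathbb P(s\le t\bar s\mid s>0)\ge tp/2 .$$

*Proof.* Assume $p>0$, and let $H$ be the distribution function of $s$. The function $h=\log(H/p)$ is concave on $[0,\infty)$ (Appendix C), and $h(0)=0$. Given $s>0$, the variable $H(s)$ is uniform on $[p,1]$, and $\log(u/p)\ge u-p$ on this interval. Concavity and Jensen's inequality give
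$$h(t\bar s)\ge t\,h(\bar s)\ge t\,\mathbb E[h(s)\mid s>0]\ge t(1-p)/2 .$$
Hence $H(t\bar s)-p\ge p\,h(t\bar s)\ge tp(1-p)/2$. Divide by $1-p$. ∎

**Lemma 4.** Put $c_0=2$ and $c_1=7$. For every $w\in\{0,1,2\}^M$,
$$\sum_{m:\,w_m=1}\big(1-\theta_m(w)\big)\le c_\beta N .$$

*Proof.* Let $X\sim\pi_w$, $\bar x=\mathbb EX$, and $X_t=(1-t)X+t\bar x$ for $0<t<1$. This contraction maps $\{f_w>0\}$ onto
$$S_t=\{x: A_mx>tA_m\bar x\text{ whenever }w_m>0\}.$$
A change of variables gives
$$\mathbb E\,\frac{f_w(X_t)}{f_w(X)}=(1-t)^{-N}\pi_w(S_t).$$
By convexity, $r(X)-r(X_t)\ge t\,(r(X)-r(\bar x))$, and the right side has nonnegative mean. Taking logarithms and applying Jensen's inequality, we get
$$\beta\sum_{m:\,w_m>0}w_m\,\mathbb E\log\Big(1+t\Big(\frac{A_m\bar x}{A_mX}-1\Big)\Big)\le\log\pi_w(S_t)-N\log(1-t). \tag{2}$$

For $w_m=1$, let $s_m=A_mX'$ with $X'\sim\pi_{w-\mathbf 1_m}$, and let $p_m=\mathbb P(s_m\le0)$. Lemma 3 applies to $s_m$.

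*Case $\beta=1$.* Drop $\log\pi_w(S_t)\le0$ from (2), divide by $t$, and let $t\downarrow0$. By monotone convergence,
$$\sum_{m:\,w_m>0}w_m\tau_m\le N,\qquad\text{where }\tau_m=\mathbb E[A_mX]\;\mathbb E\Big[\frac1{A_mX}\Big]-1\ge0 .$$
Fix $m$ with $w_m=1$, and let $\mu_j=\mathbb E[s_m^j\mid s_m>0]$. The definitions give
$$\frac{Z(w)}{Z(w-\mathbf 1_m)}=(1-p_m)\mu_1,\qquad \frac{Z(w+\mathbf 1_m)}{Z(w-\mathbf 1_m)}=(1-p_m)\mu_2,$$
as well as $\mathbb E[A_mX]=\mu_2/\mu_1$ and $\mathbb E[1/(A_mX)]=1/\mu_1$. So $\tau_m=\mu_2/\mu_1^2-1$ and $\theta_m=(1-p_m)/(1+\tau_m)$. By Lemma 3,
$$\tau_m=\mathbb E\big[(1-s_m/\mu_1)^2\mid s_m>0\big]\ge\int_0^12(1-t)\,\mathbb P(s_m\le t\mu_1\mid s_m>0)\,dt\ge\frac{p_m}6 .$$
Therefore $1-\theta_m\le\tau_m+p_m\le7\tau_m$. Sum over $m$.

*Case $\beta=0$.* Here $1-\theta_m=p_m$, and (2) gives $\pi_w(S_t)\ge(1-t)^N\ge1-Nt$.

Let $I=\{m:w_m=1,\ p_m>0\}$. For $m\in I$, let $B_m$ be the event $A_mX\le tA_m\bar x$. The union of these events has probability at most $Nt$. Since $A_mX$ has the law of $s_m$ given $s_m>0$, Lemma 3 gives $\mathbb P(B_m)\ge tp_m/2$.

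Two proportional rows of weight $1$ define the same halfspace, so neither index lies in $I$. For distinct $m,m'\in I$, the pair $(A_mX,A_{m'}X)$ therefore has a log-concave, hence bounded, density on the positive quadrant. Thus $\mathbb P(B_m\cap B_{m'})=O(t^2)$. Bonferroni's inequality gives $\sum_{m\in I}tp_m/2\le Nt+O(t^2)$. Divide by $t$ and let $t\downarrow0$. ∎

### Freeing a sixth of the rows

Define a random weight vector $W$, independent of $A$, as follows. Start from $\mathbf 1$, and choose $n=\lceil M/2\rceil$ distinct indices uniformly at random, one after another. Give each of them an independent uniform value in $\{0,1,2\}$.

The number $n_0$ of zeros of $W$ is binomial with parameters $n$ and $1/3$. So, for $0\le u\le1$,
$$\mathbb E(1-u)^{n_0}=(1-u/3)^n\le e^{-uM/6}. \tag{3}$$

**Lemma 5.** For all separators $y_0,y_1$,
$$\pi_{\mathbf 1}(y_0)\,\pi_{\mathbf 1}(y_1)\le3^{c_\beta N}\;\mathbb E_W\big[\pi_W(y_0)\,\pi_W(y_1)\big].$$

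*Proof.* Put $P(w)=\pi_w(y_0)\pi_w(y_1)$, and let $w_m=1$. On separators, $f_{w+\mathbf 1_m}f_{w-\mathbf 1_m}=f_w^2$. Hence
$$P(w+\mathbf 1_m)\,P(w-\mathbf 1_m)=\theta_m^2P(w)^2.$$
The AM–GM inequality and the convexity of $u\mapsto3^{-u}$ on $[0,1]$ give
$$\frac{P(w-\mathbf 1_m)+P(w)+P(w+\mathbf 1_m)}3\ge\frac{1+2\theta_m}3P(w)\ge3^{-(1-\theta_m)}P(w).$$

After $i$ choices, the next index is uniform among $M-i$ indices of weight $1$. By Lemma 4 and Jensen's inequality, the conditional mean of the next value of $P$ is at least $3^{-c_\beta N/(M-i)}$ times its current value. To conclude, note that
$$\sum_{i=0}^{n-1}\frac1{M-i}\le\frac n{M-n+1}\le1. \qquad∎$$

So a density built from the whole sample is dominated, at a cost $e^{O(N)}$, by a mixture of densities that ignore about $M/6$ rows. Those rows will serve as a test sample.

### A localized VC bound

Fix an integer $k\ge1$ and $\varepsilon\in(0,1)$. Call $y\in\mathbb R^N$ *bad* for a list of rows if both conditions hold:

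1. At most $200k^2N$ rows of the list lie in $E_y$.
2. Some separator $x$ of the list has $\mathcal D(E_x\cap E_y)>\varepsilon$.

A point that is bad for a list is bad for every sublist.

**Lemma 6.** A fixed $y$ is bad for $n_0$ i.i.d. rows with probability at most $16(400ek^2)^N(1-\varepsilon/4)^{n_0}$.

*Proof.* Let $\alpha=\mathcal D(E_y)$. We may assume $\alpha>\varepsilon$. Let $J$ be the number of rows in $E_y$. Given $J$, these rows are i.i.d. from $\mathcal D$ conditioned on $E_y$.

If $J\le200k^2N$, Appendix B bounds the conditional probability of the second condition by $16(400ek^2)^N2^{-J\varepsilon/(2\alpha)}$. Since $1-2^{-u/2}\ge u/4$ on $[0,1]$,
$$\mathbb E\,2^{-J\varepsilon/(2\alpha)}=\big(1-\alpha(1-2^{-\varepsilon/(2\alpha)})\big)^{n_0}\le(1-\varepsilon/4)^{n_0}. \qquad∎$$

Now take $\beta=1$, so that $\pi_{\mathbf 1}$ is proportional to $e^{-G}$. Let $\mathcal B_A$ be the set of pairs $(y_0,y_1)$ such that $(2k+1)y_1-2ky_0$ is bad for $A$.

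Condition on $W$ and on the rows of nonzero weight. This fixes $\pi_W$, while the other $n_0$ rows are still i.i.d. Lemma 5, Fubini's theorem, Lemma 6 and (3) give
$$\mathbb E_A\big[(\pi_{\mathbf 1}\otimes\pi_{\mathbf 1})(\mathcal B_A)\big]\le3^{7N}\cdot16\,(400ek^2)^Ne^{-\varepsilon M/24}. \tag{4}$$

### From densities to points

Fix a matrix $A$ that has a separator. Let $x^*$ minimize $G$, and let $K=\{\Delta\le N\}$. This is a convex body. We need two facts about it.

First, convexity gives $\{\Delta\le t\}\subseteq x^*+\frac tN(K-x^*)$ for $t\ge N$. Therefore
$$\int e^{-\Delta}=\int_0^\infty e^{-t}\operatorname{vol}\{\Delta\le t\}\,dt\le\Big(1+\frac{N!}{N^N}\Big)\operatorname{vol}K\le2\operatorname{vol}K,$$
and so
$$\pi_{\mathbf 1}\ge\frac{e^{-N}}{2\operatorname{vol}K}\quad\text{on }K. \tag{5}$$

Second, if $y_0,y_1\in K$, then $y=(2k+1)y_1-2ky_0$ misclassifies at most $200k^2N$ rows. Indeed, by optimality $\sum_mA_m^T/(A_mx^*)$ is a subgradient of $r$ at $x^*$. Writing $u_{j,m}=A_my_j/(A_mx^*)$, this gives
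$$\sum_m\rho(u_{j,m})\le\Delta(y_j)\le N\qquad(j=0,1).$$
If $A_my\le0$, then $1+(2k+1)(u_{1,m}-1)-2k(u_{0,m}-1)\le0$. So $|u_{j,m}-1|\ge1/(5k)$ for some $j$. Now $\rho(u)\ge h^2/4$ whenever $|u-1|\ge h$ and $0\le h\le1$. Each misclassified row thus contributes at least $1/(100k^2)$ to a total of at most $2N$, which proves the second fact.

Suppose now that some separator $x$ has $\Delta(x)\le kN$ and $\operatorname{err}(x)>2\varepsilon$. By convexity, $x'=(x+kx^*)/(k+1)$ lies in $K$. Draw $q,q'$ independently and uniformly in $K$, and set
$$y_0=\frac{q'+x^*}2,\qquad y_1=\frac{kq+(k+1)x'}{2k+1}.$$
This pair lies in $K\times K$ and has density at most $6^N/(\operatorname{vol}K)^2$. Moreover,
$$(2k+1)y_1-2ky_0=x+k(q-q').$$

Exchanging $q$ and $q'$ reflects this point through $x$. Every $a\in E_x$ is misclassified by at least one of the two points $x\pm k(q-q')$. So at least one of them satisfies the second condition for being bad, and both satisfy the first. By symmetry, $(y_0,y_1)\in\mathcal B_A$ with probability at least $1/2$. Using (5),
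$$\tfrac12\le4\,(6e^2)^N\,(\pi_{\mathbf 1}\otimes\pi_{\mathbf 1})(\mathcal B_A).$$

By (4) and Markov's inequality, such an $x$ exists with probability at most
$$128\,\big(2400\cdot3^7e^3k^2\big)^Ne^{-\varepsilon M/24}\le(e^{24}k^2)^Ne^{-\varepsilon M/24}.$$
For $\varepsilon\ge1$ this bound is trivial. Take
$$\varepsilon_k=\frac{24}M\Big(25N+4N\log k+\log\frac1\delta\Big).$$
The failure probabilities sum to at most $\delta\sum_{k\ge1}e^{-1}k^{-2}<\delta$. Outside these failures, every separator satisfies $\operatorname{err}(x)\le2\varepsilon_k$ with $k=1+\lfloor\Delta(x)/N\rfloor$. This proves Theorem 1. ∎

### Lower bounds

We prove Theorem 2. As in other lower bounds for consistent learners [17], the separator exploits rows that are missing from the sample. The extra work is to keep its gap small.

*The distribution.* Put
$$d=\lfloor(N-1)/2\rfloor\ge N/4,\qquad \ell=\lfloor(T/N)^{1/3}\rfloor\ge256,\qquad \gamma=M^{-1/2}.$$
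Write vectors as $(x_0,z_1,\dots,z_d)$ with $z_j\in\mathbb R^2$, padded with a zero if needed. Let $u_1,\dots,u_\ell$ be the vertices of a regular polygon on the unit circle.

The *rare* row $a_{j,i}$ has $\gamma$ in coordinate $0$, the vector $-\sqrt{1-\gamma^2}\,u_i$ in block $j$, and zeros elsewhere. Each rare row has probability $\alpha=\log\ell/(4M)$, so their total probability is at most $1/4$. The *common* row $(1,0,\dots,0)$ takes the remaining mass. All rows are unit, and $(1,0,\dots,0)$ separates them.

*Missing rows.* A given rare row is missing from the sample with probability $(1-\alpha)^M\ge\ell^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, a given block has no missing row with probability at most $\ell^{-1/2}\le1/16$. By Markov's inequality, with probability at least $7/8$, at least $d/2$ blocks have a missing row.

*The separator.* Set $x_0=\sqrt M$. In each block that has a missing row, choose one such row $a_{j,i}$ and set
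$$z_j=\frac{1+\ell^{-2}}{\sqrt{1-\gamma^2}}\,u_i .$$
In the other blocks, set $z_j=0$.

The chosen missing rows have $ax=-\ell^{-2}$. Since $\cos(2\pi/\ell)\le1-8\ell^{-2}$, all other rare rows have $ax\in[\ell^{-2},3]$. So $x$ is a separator. When at least $d/2$ blocks have a missing row,
$$\operatorname{err}(x)\ge\frac{d\alpha}2\ge\frac{N\log\ell}{32M}\ge\frac N{128M}\log\frac TN .$$

*Its gap.* Apply (1) with $v_m=\gamma$ on common rows and $v_m=1$ on rare rows. Coordinate $0$ of $A^Tv$ equals $x_0$, and common rows have $\rho(v_mA_mx)=0$. Let $n_j$ be the number of sampled rare rows from block $j$. Since $\|z_j\|\le2$,
$$\Delta(x)\le\sum_{j=1}^d\Big(\tfrac12(2+n_j)^2+(2+2\log\ell)\,n_j\Big).$$
Here $\mathbb En_j=\nu=\frac14\ell\log\ell$ and $\mathbb En_j^2\le\nu^2+\nu$. Each term therefore has mean at most
$$2+\tfrac12\nu^2+(\tfrac92+2\log\ell)\nu\le\ell^3/8 .$$
So $\Delta(x)\le d\ell^3\le T$ with probability at least $7/8$. This proves (a).

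*The SVM.* Use the same construction in dimension $N-2$, with $T=M$. For a small $\sigma>0$, replace each rare row $a$ by $(\sigma,0,\sqrt{1-\sigma^2}\,a)$. Replace the common row by $(\sigma,\pm\sqrt{1-\sigma^2},\mathbf 0)$, with a fair random sign. The new distribution is separable and its rows are unit.

Both signs appear with probability at least $1-2(5/8)^M\ge3/4$, and in that case $\Omega=\sigma^{-2}$. Consider
$$\tilde x=\Big(\frac1\sigma,\ 0,\ \frac{2\ell^2x}{\sqrt{1-\sigma^2}}\Big).$$
It has value at least $1$ on every sampled row, and value $-1$ on the chosen missing rows. Also
$$\|\tilde x\|^2\le\sigma^{-2}+\frac{4\ell^4(M+4d)}{1-\sigma^2},$$
which is at most $(1+\eta)\sigma^{-2}$ once $\sigma$ is small enough. Since $N-2\ge N/2$, this proves (b). ∎

### Random separator and Bayes point

We prove Theorem 3. Take $\beta=0$ and $r(x)=\frac12\|x\|^2$. Then $Y$ is the direction of a sample from $\pi_{\mathbf 1}$, and $\bar Y$ is a positive multiple of the mean of $\pi_{\mathbf 1}$.

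Apply Lemma 4 to $M+1$ rows with $w=\mathbf 1$. The number $1-\theta_m$ is the probability that a random separator of the other $M$ rows misclassifies row $m$. Exchangeability gives $\mathbb E\operatorname{err}(Y)\le2N/(M+1)$.

Next, integrate Lemma 5 over the separators $y_1$. This gives $\pi_{\mathbf 1}(y)\le9^N\,\mathbb E_W\pi_W(y)$ for every separator $y$. A fixed $y$ of error above $\varepsilon$ is correct on the $n_0$ rows of weight zero with probability at most $(1-\varepsilon)^{n_0}$. Conditioning as in (4) and using (3),
$$\mathbb P(\operatorname{err}(Y)>\varepsilon)\le9^Ne^{-\varepsilon M/6}.$$
This implies the stated bound for $Y$.

Integrating this tail gives $\mathbb E\,e^{M\operatorname{err}(Y)/12}\le2\cdot3^N$. By the inequalities of Jensen and Markov, with probability at least $1-\delta$,
$$\mathbb E[\operatorname{err}(Y)\mid A]\le\frac{12}M\Big(2N+\log\frac1\delta\Big).$$
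Finally, $a\bar Y\le0$ implies $\mathbb P(aY\le0\mid A)\ge1/e$ (Appendix C). Integrating over $a$ gives $\operatorname{err}(\bar Y)\le e\,\mathbb E[\operatorname{err}(Y)\mid A]$, and $12e<33$. ∎

## Proof of corollaries

### Stopping rules

(a) Let $x=A^Tv$ and $R=\sqrt{M\Omega}$. Identity (1) at the pair $(x^*,v)$ gives
$$\|x-x^*\|^2\le2(F(v)-F^*)\le\frac1{R^2+1}.$$
We have $\|x^*\|^2=\sum_mv_m^*A_mx^*=M$. If $\omega$ attains $\Omega$, then $\sum_mv_m^*\le\omega^Tx^*\le R$. Since the rows are unit,
$$1/v_m^*=A_mA^Tv^*\ge2v_m^*-R,$$
and so $2(v_m^*)^2\le Rv_m^*+1\le R^2+1$.

The numbers $h_m=v_m^*A_m(x-x^*)$ therefore satisfy $|h_m|\le1/\sqrt2$ and $\sum_m|h_m|\le1$. As $v_m^*A_mx=1+h_m$, the point $x$ is a separator. Also $\rho(1+h)\le|h|$ for $|h|\le1/\sqrt2$. Identity (1) at the pair $(x,v^*)$ now gives $\Delta(x)\le\frac12+1\le2$.

(b) Put $p=v^+-v$, $h_m=p_m/v_m$ and $x=A^Tv^+$. The Newton equation reads $v_mA_mx=1-h_m$, and the decrement satisfies $\lambda^2=\|A^Tp\|^2+\|h\|^2$. So $|h_m|\le1/2$, the point $x$ is a separator, and $\rho(1-h_m)\le h_m^2$. Identity (1) gives $\Delta(x)\le\lambda^2\le1/4$.

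(c) This is (1) with $x=A^Tv$. ∎

### Exact order

The upper bound is the smaller of Theorem 1 and Lemma 1. The lower bound of Lemma 1, applied to $x^*$, gives the order $(N+\log(1/\delta))/M$. This suffices when $\min(T,M)<2^{24}N$. Otherwise, Theorem 2(a) applied with $\min(T,M)$ gives the remaining term. ∎

### Central paths

Apply Theorem 1 in dimension $N+1$ to the rows $(A_m,-b_m)$. Take $r(z,t)=g(z)/\mu$ if $t=1$, and $r(z,t)=+\infty$ otherwise. Minimizers have gap $0$, which proves the bound.

For the SVM, take a separable $\mathcal D$, $g(z)=\|z\|^2$ and $b_m=1$. As $\mu\to0$, the central path $z_\mu$ converges to the SVM solution $\omega$. By Fatou's lemma,
$$\operatorname{err}(\omega)\le\liminf_{i\to\infty}\mathcal D\{a: az_{1/i}\le1\}.$$
So, if $\omega$ violates the bound, then $z_{1/i}$ violates it for all large $i$. A second use of Fatou's lemma shows that this event has probability at most $\delta$. ∎

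## References

[1] A. Chan-Hon-Tong. Solving linear feasibility in linear number of steps with self-concordant Perceptron. Preprint, 2020.

[2] A. Ambroladze, E. Parrado-Hernández, and J. Shawe-Taylor. Tighter PAC-Bayes bounds. *NIPS*, 2006.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

[4] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[5] M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 2008.

[6] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

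[8] R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

[9] S. Hanneke. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 2016.

[10] S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. *ALT*, 2021.

[11] D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[12] R. Herbrich and T. Graepel. A PAC-Bayesian margin bound for linear classifiers. *IEEE Transactions on Information Theory*, 2002.

[13] R. Herbrich, T. Graepel, and C. Campbell. Bayes point machines. *Journal of Machine Learning Research*, 2001.

[14] L. Khachiyan and B. Kalantari. Diagonal matrix scaling and linear programming. *SIAM Journal on Optimization*, 1992.

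[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[16] T. Trafalis and A. Malyscheff. An analytic center machine. *Machine Learning*, 2002.

[17] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science*, 2018.

## Appendix A: Duality

Expanding the right side of (1) gives $G(x)+F(v)-M$, which is therefore nonnegative.

The function $G$ is strongly convex and tends to $+\infty$ at the boundary of its domain. So it has a minimizer, which satisfies $x^*=\sum_mA_m^T/(A_mx^*)$. With $v_m^*=1/(A_mx^*)$, the right side of (1) vanishes at $(x^*,v^*)$. Hence $v^*$ minimizes $F$, and $G(x^*)+F^*=M$. This proves Lemma 2.

## Appendix B: VC theory

The sets $E_x$ form a class of VC dimension $N$. Its growth function $\Pi$ is nondecreasing, and $\Pi(j)\le(ej/N)^N$ for $j\ge N$.

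Draw $j$ i.i.d. rows from any distribution. The double sample bound [3] states that, for $j\ge8/\varepsilon$, the probability that some separator of these rows has error above $\varepsilon$ is at most $2\,\Pi(2j)\,2^{-\varepsilon j/2}$. With $16$ in place of the leading $2$, the bound holds for all $j\ge0$, because it exceeds $1$ when $j<8/\varepsilon$. Lemma 6 uses this form, which also gives the upper bound of Lemma 1.

The lower bound of Lemma 1 is that of [3, 7], applied to all labelings of the $N$ coordinate vectors.

Events defined by the existence of a separator are projections of Borel sets. They are measurable once the measures are completed.

## Appendix C: Log-concave densities

We use the following standard facts [15]:

- A log-concave density is bounded and has finite moments.
- Its image under a surjective linear map is again a log-concave density.
- In dimension one, its distribution function $H$ is log-concave.

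The last fact and Jensen's inequality give $\log H(\mathbb Es)\ge\mathbb E\log H(s)=-1$. So a closed halfspace containing the mean of a log-concave density has probability at least $1/e$.

## Appendix D: General convex regularizers

Suppose Theorem 1 holds for regularizers $r_i$, with objectives $G_i$ and gaps $\Delta_i$. Suppose also that $\limsup_i\Delta_i(x)\le\Delta(x)$ for every $A$ and every separator $x$ of finite gap. A sample that violates the bound for $r$ then violates it for all large $i$. By Fatou's lemma, Theorem 1 holds for $r$. We use this observation twice.

First, let $r=g+\kappa\|\cdot\|^2$, with $g$ closed, proper and convex, and $\kappa>0$. Choose finite convex functions $g_i$ increasing pointwise to $g$, such as its Moreau envelopes. Put $r_i=g_i+\kappa\|\cdot\|^2$, and fix $x$ with $G(x)<\infty$.

The minimizers of the $G_i$ lie in the compact set $\{G_1\le G(x)\}$, so they have a limit point $z$. For each fixed $j$, monotonicity and continuity give $G_j(z)\le\lim_i\min G_i$. Letting $j\to\infty$ yields $\inf G\le\lim_i\min G_i$. Since $G_i(x)\le G(x)$, the required inequality on the gaps follows.

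Second, let $r$ be any closed proper convex function, and put $r_i=r+\|\cdot\|^2/i$. The first step applies to each $r_i$, and $\Delta_i(x)\le\Delta(x)+\|x\|^2/i$. This gives Theorem 1 in its stated generality.
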